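# How Far can the Bethe Approximation Fall Short? Over Large Alphabets, Triangles are not the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

On a disjoint union of strongly coupled triangles, with $n$ variables of $q$ states each, the Bethe partition function $Z_B$ is smaller than the true partition function $Z$ by a factor $q^{n/3}$. For the permanent, disjoint shortest cycles are known to be the worst case. We show that for pairwise Markov random fields on simple graphs they are not: for every sufficiently large $q$, some model has $Z>q^{0.3334n}Z_B$. This follows from a law that is sharp to second order. Among pairwise constraint satisfaction problems over all finite alphabets with $Z_B\le q^{sn}$, where $0<s\le1$, the supremum of $\frac1n\log_q Z$ is
$$\tfrac13+\tfrac29\,s\log\tfrac1s+O(s).$$
The upper bound comes from an entropy inequality valid for arbitrary pairwise potentials, even when the local polytope is tightened to the marginal polytope. It also shows that $\log Z-\log Z_B$ is at most the multi-information of the true distribution, and at most $13/36$ of the sum of its singleton entropies. The last constant cannot be lowered to $1/3$, even for binary models.

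## 1 INTRODUCTION

The partition function of a graphical model is hard to compute, and the Bethe approximation is one of the most widely used substitutes. Its stationary points correspond to the fixed points of belief propagation (Yedidia et al., 2005), and it is exact on trees. It departs from exact inference in two ways. The entropy is replaced by a sum of singleton and pairwise terms, and the marginal polytope is enlarged to the local polytope.

Weller et al. (2014) studied these two steps separately. The enlarged polytope can cause an unbounded overestimate, already on one frustrated cycle. The entropy approximation can cause an underestimate, which tends to a factor of 2 on a strongly attractive binary cycle. On denser graphs the Bethe entropy of the true marginals can even be negative. The optimum then moves to biased marginals, and in their examples the partition function remains fairly accurate. They also found that tightening the polytope can make an underestimate worse.

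It is natural to ask how large the underestimate can be. Clamping a feedback vertex set of size $k$ gives $Z\le q^kZ_B$ (Weller and Jebara, 2014), but on dense graphs this is essentially the trivial bound $q^n$. We know of no published bound $q^{cn}$ with $c<1$ that covers all pairwise models. For the permanent, the picture is complete. The Bethe value is a lower bound (Gurvits, 2011), and the worst case is a disjoint union of 4-cycles (Anari and Rezaei, 2019). Under a girth restriction, it is a disjoint union of the shortest permitted cycles (Dong and Jain, 2026). The corresponding prediction for pairwise models is the *triangle bound* $Z\le q^{n/3}Z_B$.

We answer three questions, always for pairwise models with finite alphabets on simple graphs.

- **Does moving the marginals always limit the damage done by the Bethe entropy?** Yes, for any potentials and even over the marginal polytope. The shortfall in $\log Z$ is at most the multi-information of the true distribution. It is also at most $13/36$ of the sum of the singleton entropies, so $Z\le q^{13n/36}Z_B$ (Theorem 4).

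- **Is the triangle bound true?** No. It fails by a factor exponential in $n$ for every sufficiently large $q$. Its natural strengthening, with $n\log q$ replaced by the sum of the singleton entropies, fails already for binary models (Theorem 10).

- **What replaces it?** For constraint satisfaction problems, triangles are extremal when $Z_B=1$. If $Z_B$ may be as large as $q^{sn}$ and the alphabet is unrestricted, the largest exponent of $Z$ rises by $\frac29s\log\frac1s+O(s)$ (Theorem 9). For small $s$, this exceeds any fixed multiple of $s$.

We do not determine the exact worst-case exponent, which lies between $0.3334$ and $13/36\approx0.3611$. Nor do we decide whether $Z\le2^{n/3}Z_B$ for all binary models.

Notation is fixed in §2, and the upper bounds are proved in §3. In §4 we construct models whose global Bethe optimum can be controlled, and in §5 we tune them to match the upper bound. We conclude in §6. Earlier ideas are credited where they are used, and the longer proofs are in the Appendix.

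## 2 NOTATION AND PRELIMINARIES

A *pairwise model* has variables $X_1,\dots,X_n$, each with $q\ge2$ states, and a simple graph $(\mathcal V,\mathcal E)$ with one potential per edge. Its distribution is
$$p(x)=\frac1Z\exp\Big(\sum_{i\in\mathcal V}\theta_i(x_i)+\sum_{(i,j)\in\mathcal E}\theta_{ij}(x_i,x_j)\Big).$$
Potentials take values in $[-\infty,\infty)$, and we assume $Z>0$. If all values lie in $\{0,-\infty\}$, the model is a *constraint satisfaction problem* (CSP), and $Z$ counts its solutions. We write $\theta\cdot\mu$ for the expectation of the exponent under the marginals or pseudo-marginals $\mu$. Logarithms are natural unless a base is shown, and $0\cdot\infty=0$.

### 2.1 ENTROPIES

For a joint distribution $\mu$, let $S(\mu)$ be its entropy, $S_i$ the entropy of $X_i$, and $I_{ij}=I(X_i;X_j)$. Define
$$T(\mu)=\sum_iS_i,\qquad C(\mu)=T(\mu)-S(\mu),\qquad P(\mu)=\sum_{i<j}I_{ij}.$$
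The quantity $C$ is the *multi-information*, or total correlation. It is the relative entropy of $\mu$ with respect to the product of its marginals. The sum $P$ runs over all pairs, adjacent or not. We shall use the identity $\log Z=\theta\cdot p+S(p)$.

### 2.2 BETHE APPROXIMATION

The *local polytope* $\mathbb L$ consists of singleton and edge distributions that agree on their singleton marginals. The *marginal polytope* $\mathbb M\subseteq\mathbb L$ consists of those that come from a joint distribution (Wainwright and Jordan, 2008). The Bethe entropy is
$$S_B(\mu)=\sum_{i\in\mathcal V}S_i-\sum_{(i,j)\in\mathcal E}I_{ij},$$
and we set
$$\log Z_B=\max_{\mu\in\mathbb L}\,[\theta\cdot\mu+S_B(\mu)],\qquad \log Z_{BM}=\max_{\mu\in\mathbb M}\,[\theta\cdot\mu+S_B(\mu)].$$
Both are global optima, and $Z_{BM}\le Z_B$. We prove upper bounds on $Z/Z_{BM}$ and construct examples with large $Z/Z_B$. Each result therefore applies to every intermediate relaxation, including the cycle polytope.

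### 2.3 TRIANGLES

Join three variables by three equality constraints. Then $Z=q$. Any pseudo-marginal satisfying the constraints has three equal singleton entropies, and each edge has mutual information equal to that common value. Hence $S_B=0$ and $Z_B=1$. For $q=2$, this is the strong coupling limit of Lemma 5 of Weller et al. (2014). Disjoint copies give $Z=q^{n/3}Z_B$.

## 3 GENERAL PAIRWISE MODELS

Fix a model and put
$$B=\log Z_{BM}-\theta\cdot p,\qquad\text{so that}\qquad\log Z-\log Z_{BM}=S(p)-B. \tag{1}$$
We need lower bounds on $B$. The bound $B\ge S_B(p)$ is of little use, since $S_B(p)$ can be of order $-n^2$. Instead we split $p$ into pieces. A *decomposition* $\pi$ is a representation of $p$ as a finite mixture of joint distributions with positive weights. We write $\mathbb E_\pi$ for the average over its components.

**Lemma 1.** *Every decomposition satisfies $B\ge\mathbb E_\pi[T-P]$. In particular, $B\ge0$.*

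*Proof.* The graph is simple, so each component $\mu$ satisfies
$$\log Z_{BM}\ge\theta\cdot\mu+S_B(\mu)\ge\theta\cdot\mu+T(\mu)-P(\mu).$$
Average, using $\mathbb E_\pi[\theta\cdot\mu]=\theta\cdot p$. The decomposition into point masses gives $B\ge0$. ∎

Splitting a distribution to reduce its pairwise correlations is a well-known technique (Montanari, 2008; Raghavendra and Tan, 2012). It has been used to bound mean-field errors (Jain et al., 2019; Eldan, 2020), and Dong and Jain (2026) use conditioning together with an entropy potential for the permanent. Here we choose the decomposition by optimization. For $\alpha>0$, let
$$F(\alpha)=\max_\pi\mathbb E_\pi[S-\alpha T].$$
The maximum is attained, because the graph of a continuous function on a simplex has a compact convex hull.

**Lemma 2.** *Every component $\mu$ of a decomposition attaining $F(\alpha)$ satisfies*
$$2\alpha P(\mu)\le(1-\alpha)T(\mu)\qquad\text{and}\qquad\alpha P(\mu)\le C(\mu).$$

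*Proof.* Let $X\sim\mu$, and let $U$ be any finite random variable coupled with $X$. Replacing $\mu$ by its conditional distributions given $U$ produces another decomposition of $p$. The objective cannot increase, so
$$\alpha\sum_jI(X_j;U)\le I(X;U). \tag{2}$$

Taking $U=X_i$ gives $\alpha\sum_{j\ne i}I_{ij}\le(1-\alpha)S_i$. Summing over $i$ proves the first inequality.

For the second, write $X_{<i}=(X_1,\dots,X_{i-1})$. Given $X$, draw $U$ afresh from the conditional distribution of $X_i$ given $X_{<i}$. Then $(X_{<i},U)$ has the same distribution as $(X_{<i},X_i)$, and $I(X;U)=I(X_{<i};X_i)$. Keeping only the terms $j<i$ in (2) gives
$$\alpha\sum_{j<i}I_{ij}\le I(X_{<i};X_i).$$
By the chain rule, the right sides sum to $C(\mu)$. ∎

Remarks: Condition (2) is an information form of a Brascamp–Lieb, or hypercontractive, inequality. Its connection with concave envelopes is known (Carlen and Cordero-Erausquin, 2009; Nair, 2014). The conditionally independent copy of $X_i$ is the device of Zhang and Yeung (1998).

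We now combine the information from all $\alpha$ between $1/3$ and $1/2$.

**Lemma 3.** *For $0<\varepsilon\le1/6$,*
$$S(p)\le\Big(\frac13+\varepsilon\Big)T(p)+\Big(\frac{11}{18}-\frac{2\varepsilon}3+\frac29\log\frac1{6\varepsilon}\Big)B. \tag{3}$$

*Proof.* Let $\pi_\alpha$ attain $F(\alpha)$, and put $T_\alpha=\mathbb E_{\pi_\alpha}[T]$. At $\alpha=1/2$, the second inequality of Lemma 2 gives $T-P\ge T-2C=2S-T$ on each component. By Lemma 1,
$$F(1/2)\le B/2.$$
For $\alpha>1/3$, the first inequality of Lemma 2 and Lemma 1 give
$$B\ge\frac{3\alpha-1}{2\alpha}\,T_\alpha.$$

The function $F$ is a maximum of affine functions with bounded slopes. It is therefore convex and Lipschitz, with $F'(\alpha)=-T_\alpha$ wherever it is differentiable. For $\alpha=1/3+\varepsilon$, we obtain
$$F(\alpha)\le\frac B2+B\int_\alpha^{1/2}\frac{2u}{3u-1}\,du=B\Big(\frac12+\frac19-\frac{2\varepsilon}3+\frac29\log\frac1{6\varepsilon}\Big).$$
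The trivial decomposition shows that $F(\alpha)\ge S(p)-\alpha T(p)$, which proves (3). ∎

**Theorem 4.** *Every pairwise model satisfies*
$$\log Z-\log Z_B\;\le\;\log Z-\log Z_{BM}\;\le\;\min\Big\{C(p),\ \frac{13}{36}\,T(p)\Big\}.$$
*In particular, $Z\le q^{13n/36}Z_{BM}$.*

*Proof.* With $\varepsilon=1/6$, inequality (3) reads $2S(p)\le T(p)+B$, that is, $S(p)-B\le C(p)$. With $\varepsilon=1/36$, the coefficient of $B$ is $\frac{16}{27}+\frac29\log6<0.991$. Since $B\ge0$, this gives $S(p)-B\le\frac{13}{36}T(p)$. Now use (1) and $T(p)\le n\log q$. ∎

Remarks: (i) For attractive binary models, $Z_B\le Z$ (Ruozzi, 2012). Theorem 4 then also bounds $\log Z_B-\log Z_{BM}$, the harm from tightening the polytope that Weller et al. (2014, §4) observed.

(ii) Naive mean field satisfies neither bound. Take $n$ even, $x\in\{\pm1\}^n$ and weights $\exp(-J(\sum_ix_i)^2)$. As $J\to\infty$, the mean-field partition function tends to 1, while $Z\to\binom n{n/2}$. The limiting multi-information is only $O(\log n)$.

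## 4 ASSIGNMENT MODELS WITH TWINNED VARIABLES

The coefficient of $B$ in (3) diverges as $\varepsilon\to0$, so the argument does not yield the triangle bound. We now build models showing that the divergence is necessary.

### 4.1 THE RANDOM INSTANCE

A *profile* is a function of the form
$$\gamma(a)=\gamma_0+\sum_kw_k\log(1+a/\sigma_k),\qquad a\ge0,$$
where the sum is finite and $\gamma_0,w_k,\sigma_k>0$. Associate with it the two numbers
$$z(\gamma)=\frac1{2\gamma(1)}\int_0^1\gamma(a)\,da,\qquad z_B(\gamma)=\frac1{2\gamma(1)}\max_{0\le a\le1}\big[a\gamma(a)-2a^2\gamma'(a)\big]. \tag{4}$$
Both are unchanged by scaling, so in this section we assume $\gamma(1)=1$. Asymptotic notation refers to $q\to\infty$ with $\gamma$ fixed.

Let $L=\log q$ and $N=q^6$. There are $N$ *agents*, each owning $q$ *options*. For each $k$, create $\lfloor w_kL\rfloor$ disjoint *pools*, each containing $\lceil(1+\sigma_k)N\rceil$ *resources*. Every option uses one uniformly random resource from every pool, and all these choices are independent. Two distinct options *conflict* if they share a resource. An *assignment* selects one option per agent with no conflicts.

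There are $r=O(L)$ pools. Write the size of pool $c$ as $(1+\sigma_c)N$, and define
$$\Gamma(a)=L+\sum_c\log\frac{a+\sigma_c}{1+\sigma_c}.$$
Uniformly on $[0,2]$,
$$\Gamma=L\gamma+O(1),\qquad\Gamma'=L\gamma'+O(1). \tag{5}$$
In particular, $\Gamma\ge\gamma_0L/2$ for large $q$.

A *coincidence* is a pair of distinct options together with a pool in which they use the same resource. Call an agent *irregular* if two of its own options conflict, or if there are at least two coincidences between its options and those of a single other agent. All other agents, and their options, are *regular*. Thus two conflicting regular options share exactly one resource, belong to different agents, and form the only conflict between those agents.

For a vector $y$ indexed by resources, let $\bar y_c$ be its mean on pool $c$. Let $y(o)$ be the product of its entries over the resources used by option $o$.

**Lemma 5.** *With probability tending to 1, the following all hold.*

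1. *There are at least $\exp\big(2NL(z(\gamma)-o(1))\big)$ assignments.*
2. *There are at most $q^3N$ conflicting pairs, and $o(N)$ irregular options.*
3. *Every vector $y$ with entries in $[0,1]$ satisfies*
$$\sum_oy(o)\le N\Big(2q\prod_c\big(\bar y_c+1/L\big)+L^2\Big).$$

The proof is in Appendix A. From now on, fix an instance with these properties.

### 4.2 CONTROLLING THE BETHE OPTIMUM

For $u,v\ge0$ with $u+v\le1$, put
$$\iota(u,v)=\max\{-u\log(1-v),\,-v\log(1-u)\}\ \ge\ uv.$$
If two events $\{X=x\}$ and $\{Y=y\}$ are disjoint and have probabilities $u$ and $v$, then
$$I(X;Y)\ge\iota(u,v). \tag{6}$$
To see this, replace $X$ and $Y$ by the two indicators. Conditional on the first event, the second indicator is zero. This contributes $-u\log(1-v)$ to their mutual information, and the complementary event contributes a nonnegative amount. The other term follows by symmetry.

A *mass vector* gives each regular option a number $m_o\in[0,1]$, with $m_o+m_{o'}\le1$ whenever $o$ and $o'$ conflict. Define
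$$\Phi(m)=\sum_om_o\log\frac1{m_o}-4\sum_{\{o,o'\}\text{ in conflict}}\iota(m_o,m_{o'}),$$
where both sums involve only regular options.

**Lemma 6.** *Uniformly over mass vectors of total mass $(1+o(1))N$,*
$$\Phi(m)\le2NL\big(z_B(\gamma)+o(1)\big).$$

This is the main step of the construction, and it is proved in Appendix B. No global consistency is assumed, so it applies to every point of the local polytope.

**Theorem 7.** *Fix a profile $\gamma$, and put $W=2q^6\log q$. For all sufficiently large $q$, there are pairwise models of each of the following two kinds with*
$$\log Z\ge\big(z(\gamma)-o(1)\big)W,\qquad\log Z_B\le\big(z_B(\gamma)+o(1)\big)W:$$

*(a) a CSP with $q$ states and $n=2q^6$ variables, so that $W=n\log q$;*

*(b) a binary model with $T(p)\le(1+o(1))W$.*

*Proof of (a).* Give each agent two *twin* variables, whose states are its options, and join them by an equality constraint. If two agents have conflicting options, forbid those combinations on all four edges between their twins. The graph is simple, and its solutions correspond to assignments. Lemma 5 gives the bound on $Z$.

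Now take any $\mu\in\mathbb L$ satisfying the constraints. The twins of an agent have the same marginal; let $m_o$ be the probability that it gives to option $o$. The two singleton entropies and the equality edge together contribute the entropy of this marginal exactly once.

By (6), each conflict between regular options costs at least $\iota(m_o,m_{o'})$ on each of four edges. Different such conflicts use different edges. Irregular agents contribute at most $o(NL)$ entropy, and all remaining edges contribute nonpositively. Therefore $S_B(\mu)\le\Phi(m)+o(NL)$. The regular options have total mass $(1-o(1))N$, so Lemma 6 applies. ∎

Part (b) is proved in Appendix C.

Remarks: The formulas in (4) have a simple interpretation. Suppose all but a fraction $a$ of the agents are frozen. Each free agent then has about $e^{\Gamma(a)}$ available options, and conflicts among free agents carry total information about $Na^2\Gamma'(a)/2$. Twinning makes the Bethe entropy subtract this four times, leaving $N[a\Gamma(a)-2a^2\Gamma'(a)]$. Lemma 6 shows that no pseudo-marginal does appreciably better than the best such partial freezing.

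## 5 MODELS THAT ARE WORSE THAN TRIANGLES

Integration by parts gives
$$\int_0^1\gamma(a)\,da-\frac23\gamma(1)=\frac13\int_0^1\big[a\gamma(a)-2a^2\gamma'(a)\big]\frac{da}a.$$
The left side is the excess over the triangle exponent, up to normalization. It accumulates contributions from all scales of $a$, whereas the Bethe optimum selects only one scale. We therefore look for a profile whose bracketed term is nearly constant across many scales. The term vanishes for $\gamma(a)=\sqrt a$, and we perturb this function.

**Lemma 8.** *For every $s\in(0,1]$, there is a profile with*
$$z_B(\gamma)<s\qquad\text{and}\qquad z(\gamma)>\frac13+\frac29s\log\frac1s-\frac s2.$$

*Proof.* Let $\nu(d\sigma)=d\sigma/(2\pi\sqrt\sigma)$ on $(0,\infty)$. Then
$$\sqrt a=\int_0^\infty\log(1+a/\sigma)\,\nu(d\sigma),$$
as one checks by differentiating in $a$. Set
$$\beta=(\pi s)^{2/3},\qquad\kappa=\int_0^\beta(\beta-\sigma)\,\nu(d\sigma)=\frac{2\beta^{3/2}}{3\pi}=\frac{2s}3.$$
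Define
$$\gamma(a)=\sqrt a+\eta(a),\qquad\eta(a)=\int_0^\beta\log\frac{a+\beta}{a+\sigma}\,\nu(d\sigma).$$
Equivalently,
$$\gamma(a)=\frac{2\sqrt\beta}\pi+\frac{\sqrt\beta}\pi\log(1+a/\beta)+\int_\beta^\infty\log(1+a/\sigma)\,\nu(d\sigma).$$
Truncating the last integral and taking Riemann sums gives profiles that converge to $\gamma$ in $C^1[0,1]$. Both functionals in (4) are continuous under this convergence. It is therefore enough to prove the two strict inequalities for $\gamma$ itself.

For $a>0$, the inequalities $1-1/x\le\log x\le x-1$ and direct differentiation give
$$\frac\kappa{a+\beta}\le\eta(a)\le\frac\kappa a,\qquad0\le-\eta'(a)\le\frac\kappa{a^2}.$$
Hence $1<\gamma(1)\le1+\kappa$, and
$$a\gamma-2a^2\gamma'=a\eta-2a^2\eta'\le3\kappa=2s.$$
This proves $z_B(\gamma)<s$. The same estimates give
$$z(\gamma)-\frac13=\frac{\int_0^1\eta-\frac23\eta(1)}{2\gamma(1)}\ge\frac A{\gamma(1)},$$
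where
$$A=\frac\kappa2\Big(\log\frac1\beta-\frac23\Big)=\frac29s\log\frac1{e\pi s}.$$

If $A\le0$, then $A/\gamma(1)\ge A$. If $A>0$, then $A\le2/(9e^2\pi)<0.01$, so $A/\gamma(1)\ge A-\kappa A\ge A-0.01s$. Finally, $\frac29\log(e\pi)+0.01<0.49$, which proves the second inequality. ∎

Let $\varphi(s)$ be the supremum of $\frac1n\log_qZ$ over all $n\ge1$, all $q\ge2$, and all satisfiable pairwise CSPs with $Z_B\le q^{sn}$.

**Theorem 9.** *We have $\varphi(0)=1/3$, and for $0<s\le1$,*
$$\frac13+\frac29s\log\frac1s-\frac s2\;\le\;\varphi(s)\;\le\;\frac13+\frac29s\log\frac1s+\frac{7s}9.$$
*The same statements hold if $Z_{BM}$ replaces $Z_B$ in the definition of $\varphi$.*

*Proof.* In a CSP, $\theta\cdot p=0$. Thus $S(p)=\log Z$ and $B=\log Z_{BM}\le sn\log q$. Inequality (3) with $\varepsilon=s/6$ gives the upper bound, since $\frac16+\frac{11}{18}=\frac79$. The lower bound follows from Lemma 8 and Theorem 7(a).

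When $s=0$, we have $B=0$. Letting $\varepsilon\to0$ in (3) gives $\varphi(0)\le1/3$, and triangles attain this value. ∎

**Theorem 10.** *(a) For every sufficiently large $q$, there are pairwise models with $q$ states and arbitrarily large $n$ such that*
$$Z>q^{0.3334\,n}Z_B.$$
*(b) There are binary pairwise models such that*
$$\log Z-\log Z_B>0.3334\;T(p).$$
*In both cases, all potentials may be taken finite.*

*Proof.* Take $s=e^{-8}$ in Lemma 8. The resulting profile satisfies
$$z(\gamma)-z_B(\gamma)>\frac13+\Big(\frac{16}9-\frac32\Big)e^{-8}>0.3334.$$
Theorem 7 now gives both inequalities. Disjoint unions make $n$ arbitrarily large with $q$ fixed.

To remove hard constraints, replace each value $-\infty$ by $-J$ and let $J\to\infty$. Then $Z$ and $p$ converge to their original values. The Bethe objective becomes $f(\mu)-Jv(\mu)$, where $f$ and $v\ge0$ are continuous on the compact set $\mathbb L$. Its maximum converges to the maximum of $f$ on $\{v=0\}$, which is the original $\log Z_B$. The strict inequalities therefore persist for large finite $J$. ∎

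Remarks: (i) The numerical margin in Theorem 10 is small, but the failure cannot be repaired by raising $Z_B$ to a power. By Theorem 9, there is no constant $K$ such that $Z\le q^{n/3}Z_B^K$ for all pairwise CSPs.

(ii) The binary variables in part (b) are mostly very biased, so $T(p)$ is far below $n\log2$. These examples do not violate $Z\le2^{n/3}Z_B$.

## 6 CONCLUSIONS

The Bethe entropy can be very inaccurate at the true marginals, but optimizing over the marginals limits the resulting underestimate. For every pairwise model on a simple graph, the shortfall in $\log Z$ is at most the multi-information, and at most $13/36$ of the total singleton entropy. Tightening the polytope preserves both guarantees.

Over large alphabets, disjoint triangles are not the worst case. A model can have partially frozen states with comparable Bethe values at many different scales. The true partition function gains from every scale, while the Bethe optimum uses only one. For CSPs, this produces the term $\frac29s\log\frac1s$, whose coefficient is the same in our upper and lower bounds.

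The exact worst-case exponent remains open, as does the smallest alphabet on which the triangle bound fails. In particular, we do not know whether it holds for binary models.

## APPENDIX

### A PROOF OF LEMMA 5

**Part 1.** We use a random greedy process, a standard tool for packing problems (see, for example, Spencer, 1995). Process the agents in order. Each chooses uniformly among its options that do not conflict with earlier choices.

Suppose agents $1,\dots,j-1$ have chosen, and put $a_j=1-(j-1)/N$. Exactly $j-1$ resources are occupied in each pool, and the options of agent $j$ are independent of the past. The number of its available options is therefore binomial with mean
$$q\prod_c\frac{a_j+\sigma_c}{1+\sigma_c}=e^{\Gamma(a_j)}\ge q^{\gamma_0/2}.$$
Call the run successful if this number is at least half its mean at every step. By the Chernoff bound, the failure probability is at most $N\exp(-q^{\gamma_0/2}/8)=o(1)$.

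By Markov's inequality, with probability $1-o(1)$ the instance is such that a run succeeds with conditional probability at least $1/2$. In such an instance, each successful outcome has probability at most $\prod_j2e^{-\Gamma(a_j)}$. Since $\Gamma$ is increasing, the number of assignments is at least
$$2^{-N-1}\exp\Big(\sum_j\Gamma(a_j)\Big)\ge2^{-N-1}\exp\Big(N\int_0^1\Gamma(a)\,da\Big).$$
Now use (5).

**Part 2.** A specified coincidence has probability at most $1/N$. Two distinct specified coincidences occur together with probability at most $1/N^2$, even if they involve a common option. The expected number of conflicting pairs is thus at most $q^2rN=o(q^3N)$.

The expected number of irregular agents is at most
$$N\cdot\frac{q^2r}N+N^2\cdot\frac{(q^2r)^2}{N^2}=O(q^4L^2).$$
So the expected number of irregular options is $O(q^5L^2)=o(N)$. Markov's inequality proves both claims.

**Part 3.** First fix $y$. The variables $y(o)$ are independent and lie in $[0,1]$. Their sum $Y$ has mean $E=qN\prod_c\bar y_c$. Hence $\mathbb Ee^Y\le e^{(e-1)E}\le e^{2E}$, and
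$$\Pr(Y>2E+NL^2)\le e^{-NL^2}.$$

There are $O(NL)$ resources. The number of vectors whose entries are multiples of $1/\lceil L\rceil$ is therefore $\exp(O(NL\log L))$. By a union bound, with probability $1-o(1)$ the inequality $Y\le2E+NL^2$ holds for all of them. For a general $y$, round every entry up to this grid. This does not decrease $Y$, and it increases each pool mean by at most $1/L$. ∎

### B PROOF OF LEMMA 6

Let the total mass be $tN$, where $t=1+o(1)$. Call a regular option *light* if $m_o<1/L$, and *heavy* otherwise. Let $aN$ be the total light mass, so $0\le a\le t\le2$.

For a resource $\rho$, let $\ell_\rho$ and $h_\rho$ be the total masses of the light and heavy options that use it. Define
$$y_\rho=\prod_o(1-m_o),\qquad\Lambda_\rho=-\log y_\rho,\qquad K_\rho=\sum_{\{o,o'\}}m_om_{o'}.$$
Here the product runs over the heavy options using $\rho$, and the sum runs over unordered pairs of distinct such options. If $y_\rho=0$, some option using $\rho$ has mass 1, which forces $\ell_\rho=0$.

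Each option uses one resource from each pool. Thus, for every pool $c$,
$$\sum_{\rho\in c}\ell_\rho=aN,\qquad\sum_{\rho\in c}h_\rho=(t-a)N.$$
Put
$$K_c=\frac1N\sum_{\rho\in c}K_\rho,\qquad\lambda_c=\frac a{a+\sigma_c}\in[0,1].$$
The Bonferroni inequality $y_\rho\le1-h_\rho+K_\rho$ gives
$$\sum_{\rho\in c}y_\rho\le N\big(a+\sigma_c+K_c+o(1)\big). \tag{7}$$
All error terms below are uniform in $m$ and $c$. The numbers $\sigma_c$ are bounded above and bounded away from zero.

**The cost of conflicts.** Every conflict between regular options occurs at exactly one resource. At resource $\rho$, the contributions to $\sum\iota$ are at least:

- $(\ell_\rho^2-\ell_\rho/L)/2$ from pairs of light options;
- $\ell_\rho\Lambda_\rho$ from pairs with one light and one heavy option;
- $K_\rho$ from pairs of heavy options.

Since $\sum_\rho\ell_\rho/L=raN/L=O(N)$, we get
$$4\sum\iota(m_o,m_{o'})\ge\sum_\rho\big(2\ell_\rho^2+4\ell_\rho\Lambda_\rho+4K_\rho\big)-O(N). \tag{8}$$

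**The entropy.** Heavy options contribute at most $2N\log L=o(NL)$.

For the light options, (7) and $1+x\le e^x$ give
$$\bar y_c+\frac1L\le\frac{a+\sigma_c}{1+\sigma_c}\exp\Big(\frac{K_c}{a+\sigma_c}+o(1)\Big).$$
Apply part 3 of Lemma 5. There are $O(L)$ pools, and $\Gamma(a)\ge0$ allows the additive term $L^2$ to be absorbed. We obtain
$$\sum_oy(o)\le N\exp\Big(\Gamma(a)+\sum_c\frac{K_c}{a+\sigma_c}+o(L)\Big).$$
Every light option of positive mass has $y(o)>0$. If $a>0$, the log-sum inequality gives
$$\sum_{o\text{ light}}m_o\log\frac{y(o)}{m_o}\le aN\log\frac{\sum_oy(o)}{aN}.$$
Also, $\sum_{o\text{ light}}m_o\log y(o)=-\sum_\rho\ell_\rho\Lambda_\rho$. Since $-a\log a$ is bounded, adding the heavy options yields
$$\sum_om_o\log\frac1{m_o}\le\sum_\rho\ell_\rho\Lambda_\rho+N\Big(a\Gamma(a)+\sum_c\lambda_cK_c+o(L)\Big). \tag{9}$$
This also holds when $a=0$.

**Combining the bounds.** Subtracting (8) from (9) gives
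$$\Phi(m)\le N\Big(a\Gamma(a)+\sum_c(\lambda_c-4)K_c+o(L)\Big)-\sum_\rho\big(2\ell_\rho^2+3\ell_\rho\Lambda_\rho\big). \tag{10}$$
For $\ell,\Lambda\ge0$ and $0\le\lambda\le1$, minimizing over $\ell$ shows that
$$2\ell^2+3\ell\Lambda-4\lambda\ell\ \ge\ -2\big(\lambda-\tfrac34\Lambda\big)_+^2\ \ge\ -2\lambda^2\big(1-\tfrac34\Lambda\big)_+^2\ \ge\ -2\lambda^2e^{-\Lambda}.$$
The inequality between the outer terms also holds when $\Lambda=\infty$ and $\ell=0$. Apply it with $\lambda=\lambda_c$, sum over pool $c$, and use (7):
$$\begin{aligned}\frac1N\sum_{\rho\in c}\big(2\ell_\rho^2+3\ell_\rho\Lambda_\rho\big)&\ge4\lambda_ca-2\lambda_c^2(a+\sigma_c+K_c)-o(1)\\&=\frac{2a^2}{a+\sigma_c}-2\lambda_c^2K_c-o(1).\end{aligned}$$
Substitute this into (10), noting that $\sum_c1/(a+\sigma_c)=\Gamma'(a)$:
$$\frac{\Phi(m)}N\le a\Gamma(a)-2a^2\Gamma'(a)+\sum_c\big(\lambda_c+2\lambda_c^2-4\big)K_c+o(L).$$
Every coefficient $\lambda_c+2\lambda_c^2-4$ is negative, so that sum may be dropped. The lemma follows from (5), the bound $a\le1+o(1)$, and continuity of $\gamma$ and $\gamma'$. ∎

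### C PROOF OF THEOREM 7(b)

Give each option $o$ two binary variables $x'_o,x''_o\in\{0,1\}$, joined by an equality constraint. For each conflicting pair of options, forbid the value $(1,1)$ on all four edges between their variables. Multiply the weight of each configuration by
$$\exp\Big(-\frac{L^2}N\Big(\sum_ox'_o-N\Big)^2\Big).$$
Expanding the square, and merging potentials that share an edge, gives a pairwise model on a simple graph.

Every assignment gives a configuration of weight 1. Lemma 5 therefore supplies the lower bound on $Z$, and we also have $Z,Z_B\ge1$.

Let $H$ denote the binary entropy function. We shall use $H(m)\le m\log(1/m)+m$. For any $qN$ numbers $m_o\in[0,1]$ with sum $tN$, this bound and concavity give
$$\sum_oH(m_o)\le qN\,H(t/q)\le N(tL+1). \tag{11}$$

**The singleton entropies.** Put $\bar t=\mathbb E_p[\sum_ox'_o]/N$. The twins agree, so (11) gives $S(p)\le T(p)/2\le N(\bar tL+1)$. By Jensen's inequality,
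$$0\le\log Z\le N(\bar tL+1)-L^2N(\bar t-1)^2.$$
Hence $\bar t=1+o(1)$, and $T(p)\le(1+o(1))\,2NL$.

**The Bethe optimum.** Let $\mu\in\mathbb L$ be optimal, and write
$$m_o=\mu(x'_o=1),\qquad tN=\sum_om_o,\qquad d_{oo'}=\mu(x'_o=x'_{o'}=1)-m_om_{o'}.$$
Expanding the square and dropping the nonnegative variance terms gives
$$\theta\cdot\mu\le-L^2N(t-1)^2-\frac{2L^2}N\sum_{\{o,o'\}}d_{oo'}.$$
By part 2 of Lemma 5, conflicting pairs contribute at most $2L^2q^3=o(N)$ to the last term.

For a nonconflicting pair, we use the mutual information $I_{oo'}$ on the edge between $x'_o$ and $x'_{o'}$. Relative entropy is a sum of nonnegative terms $u\log(u/v)-u+v$, and such a term is at least $(v-u)^2/(2v)$ when $u\le v$. Keeping only the cell $(1,1)$ shows that
$$I_{oo'}\ge\frac{d_{oo'}^2}{2m_om_{o'}}\qquad\text{if }d_{oo'}<0.$$
Consequently, for either sign of $d_{oo'}$,
$$-\frac{2L^2}Nd_{oo'}-I_{oo'}\le\frac{2L^4}{N^2}m_om_{o'}.$$
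The right sides sum to at most $L^4t^2\le L^4q^2=o(N)$.

Each pair of twins contributes $H(m_o)$ to the Bethe entropy. Applying (6) to the four edges of each regular conflict, we find
$$0\le\log Z_B\le\sum_oH(m_o)-4\sum_{\text{regular conflicts}}\iota(m_o,m_{o'})-L^2N(t-1)^2+o(N).$$
By (11), this forces $t=1+o(1)$. The $o(N)$ irregular options contribute $o(N)$ mass and entropy. Restricting $m$ to the regular options, and again using $H(m)\le m\log(1/m)+m$, gives
$$\log Z_B\le\Phi(m)+O(N).$$
Lemma 6 completes the proof. ∎
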